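# Closing the Widening on Difference-Bound Matrices Makes Convergence Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The widening on Difference-Bound Matrices may fail to terminate when each iterate is replaced by its shortest-path closure. This paper asks on which programs this *closed iteration* converges, and shows that no algorithm can tell. Our programs use only assignments $u\leftarrow v+c$ and $u\leftarrow c$ and difference guards, so all transfer functions are exact.

Convergence is undecidable for programs with two variables and several widening points updated in parallel, whereas the iteration always converges with one variable. It is also undecidable for programs with a single loop and a fixed, larger number of variables. In both settings the limit is not computable, and no terminating analyzer agrees with the closed iteration wherever the latter converges. The undecidability results extend to octagons with one more variable.

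The proof rests on a two-variable zone that the closed widening multiplies by 2 or by 3, depending on the order in which its bounds become unstable.

## 1 Introduction

Miné's PADO'01 paper [5] built an abstract domain, in the sense of Cousot and Cousot [2], from Difference-Bound Matrices (DBMs). Two of its operators work against each other. The widening $\nabla$ drops unstable bounds, and the closure $\cdot^*$ recomputes bounds from those that remain. Figure 3 of [5] gives an infinite strictly increasing chain of the form $\mathbf x_{k+1}=(\mathbf x_k\nabla\mathbf n_k)^*$. Analyzers therefore leave their iterates unclosed.

The closed iteration is nonetheless sound when it stops, and it can retain bounds that the widening alone loses. In an analysis, the matrices $\mathbf n_k$ are computed from the iterates by a fixed program. Moreover, the divergence in [5] is very regular: the bounds grow in arithmetic progression. One could hope to recognize divergence and jump to the limit. We thus ask:

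> Given a program, can we tell whether its closed iteration converges, and can we compute the limit?

We answer both questions negatively.

**Previous and Related Work.** The same divergence occurs for octagons (see Miné's AST'01 paper [6]). Monniaux and Le Guen's NSAD'11 paper [9] shows a similar failure for a reduction between several abstract values. Other work has concentrated on avoiding the problem. Bagnara, Hill, Mazzi and Zaffanella's SAS'05 paper [1] removes redundant constraints before widening. Gange, Navas, Schachte, Søndergaard and Stuckey's APLAS'19 paper [3] separates the values being widened from the elements of the domain. To our knowledge, convergence of the closed iteration on a given program has not been studied as a decision problem.

Monniaux [8] recently proved that the existence of polyhedral inductive invariants establishing unreachability is undecidable. DBMs have no such obstacle: Gawlitza and Seidl's CSL'07 paper [4] computes the least fixpoint of the abstract semantics of affine programs over rational zones and octagons. In our setting, the best invariant is computable, but the over-approximation defined by the closed iteration is not.

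Two ideas in our construction are borrowed. Storing counters in exponents of primes is due to Minsky [7]. Sending a data wave followed by a reset wave around a ring is standard in asynchronous circuit design.

**Our Contribution.** We prove that convergence of the closed iteration is $\Sigma^0_1$-complete, and that its limit is not computable, for two classes of programs with exact transfer functions:

- programs with two variables, whose widening points are updated in parallel (two is optimal);
- programs with one widening point and a fixed number of variables, for which there is no update order to choose.

Section 2 defines the iteration and settles the easy case of arbitrary right arguments. Section 3 builds the multiplying zones, and Section 4 assembles them into a counter machine. Section 5 derives the undecidability results. Section 6 lists the cases left open.

## 2 The Closed Iteration

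Variables range over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. All constants are integers, and the choice of numerical set plays no role.

**Difference-Bound Matrices.** We use the following notions from [5]. The nodes of a DBM $\mathbf m$ are the variables and the constant $0$. The entry $\mathbf m_{ij}\in\mathbb Z\cup\{+\infty\}$ is an upper bound on $v_j-v_i$. The finite entries are the edge weights of the *potential graph*. The solution set of a DBM is a *zone*.

A non-empty zone has a unique *closed* DBM, that is, one with zero diagonal that satisfies the triangle inequality. It is the shortest-path closure $\mathbf m^*$ of any DBM $\mathbf m$ defining the zone. We identify the zone with this matrix and write $\bot$ for the empty zone. The *join* of two zones is the smallest zone containing both. For non-empty zones, it is the point-wise maximum of their closed DBMs.

The widening is defined by
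$$
(\mathbf m\nabla\mathbf n)_{ij}=\begin{cases}\mathbf m_{ij}&\text{if }\mathbf n_{ij}\le\mathbf m_{ij},\\ +\infty&\text{otherwise.}\end{cases}
$$
In the second case, we say that the entry is *dropped*. We set $\bot\nabla\mathbf n=\mathbf n$, $\mathbf m\nabla\bot=\mathbf m$ and $\bot^*=\bot$.

If $\mathbf m$ is closed, then $\mathbf m\le(\mathbf m\nabla\mathbf n)^*\le\mathbf m\nabla\mathbf n$ point-wise. Hence an entry that is not dropped keeps its value after closure.

**Programs.** A *program* is a finite control flow graph with an entry point and a set $W$ of *widening points* meeting every cycle. Each edge carries a possibly empty sequence of statements. A statement is an assignment $u\leftarrow v+c$ or $u\leftarrow c$, or a guard $(u-v\le c)$, $(u-v=c)$ or $(u=c)$. Branching is nondeterministic. The transfer functions of [5] compute the exact image of a zone under each such statement.

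Given zones $\mathbf Z=(\mathbf Z_w)_{w\in W}$, place the whole space at the entry and $\mathbf Z_w$ at each $w$. Propagate them through the acyclic remainder of the graph, taking joins where edges merge. Let $F_w(\mathbf Z)$ be the join of the zones that arrive at $w$. The *closed iteration* is
$$
\mathbf Z^0_w=\bot,\qquad \mathbf Z^{k+1}_w=\bigl(\mathbf Z^k_w\,\nabla\,F_w(\mathbf Z^k)\bigr)^*\qquad(w\in W).
$$
We call $k$ the *time*, and *step* $k$ leads from time $k$ to time $k+1$. The iteration is increasing, and its *limit* is its point-wise supremum. It *converges* if it is ultimately stationary.

**Arbitrary Right Arguments.** When the right arguments need not come from a program, the possibility of divergence is easy to decide.

**Theorem 1.** *For a closed DBM $\mathbf m$, the following are equivalent.*

1. *For some DBMs $\mathbf n_k$, the chain $\mathbf x_0=\mathbf m$, $\mathbf x_{k+1}=(\mathbf x_k\nabla\mathbf n_k)^*$ is not ultimately stationary.*
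2. *There are distinct $i,j,l$ with $0<\mathbf m_{jl}+\mathbf m_{lj}<+\infty$ and $\min(\mathbf m_{ij},\mathbf m_{ji})<+\infty$.*

*Proof.* Assume 2, and by symmetry let $\mathbf m_{ij}$ be finite. A suitable $\mathbf n_k$ drops any chosen set of finite entries. First drop all off-diagonal entries except $ij$, $jl$ and $lj$. After closure, the only other finite one is $il$. Then drop $ij$ and $il$ alternately. Every two steps, both grow by $\mathbf m_{jl}+\mathbf m_{lj}$.

Assume that 2 fails. The weakly connected components of the potential graph evolve independently. In a component with at most two nodes, a dropped off-diagonal entry is never restored. In a larger component, any two nodes $j,l$ have a third node adjacent to one of them, so $\mathbf m_{jl}+\mathbf m_{lj}$ is $0$ whenever it is finite. Since $\mathbf m$ is closed, every cycle can be reversed. The two weights are non-negative and sum to $0$, so all cycles have weight $0$. Paths therefore have only finitely many weights. Each entry of $\mathbf x_k$ is non-decreasing in $k$ and is such a weight or $+\infty$. ∎

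Condition 2 needs three nodes. Hence *the closed iteration converges on every program with one variable*.

## 3 Multiplying Cells

In this section and the next, programs have two variables, $x$ and $y$.

**Triples.** A *triple* $(X,Y,D)$ consists of positive integers with $\max(Y,D)\le X\le Y+D$. It denotes the zone
$$
0\le y\le x,\qquad x\le X,\qquad y\le Y,\qquad x-y\le D,
$$
whose closed DBM is
$$
\begin{array}{c|ccc}
 &0&x&y\\\hline
0&0&X&Y\\
x&0&0&0\\
y&0&D&0
\end{array}
$$
Computing shortest paths gives two rules:

- **(C1)** If only $X$ is dropped, the closure replaces it by $Y+D$.
- **(C2)** If only $Y$, only $D$, or only these two are dropped, the closure replaces each dropped entry by $X$.

The *value* of a triple is $Y$. We write $\langle p\rangle$ for $(2p,p,p)$ and say that this triple is *at rest*.

**Expressions.** We call widening points *cells*, and write $(X_r,Y_r,D_r)$ for the triple held by the cell $r$. *Expressions* are given by
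$$
e::=X_r\mid Y_r\mid D_r\mid e+1\mid\max(e,e)\mid\min(e,e).
$$

**Theorem 2.** *For every expression $e$, there is an acyclic program fragment leading from the cells to a new point, with the following property. If all cells hold triples and $e$ evaluates to $v$, the zone computed at that point is $\{0\le x\le v,\ y=0\}$.*

*Proof.* We use induction on $e$. For $X_r$, $Y_r$ and $D_r$, take an edge from $r$ labeled respectively by $y\leftarrow0$, by $x\leftarrow y;\,y\leftarrow0$, and by the guard $(y=0)$.

For $e+1$, follow the fragment of $e$ by two parallel edges, one empty and one labeled $x\leftarrow x+1$. For $\max(e,e')$, merge the two fragments.

For $\min(e,e')$, let the values be $v$ and $v'$. Follow the fragment of $e'$ by $y\leftarrow x;\,x\leftarrow0$, and merge it with the fragment of $e$. The join of $[0,v]\times\{0\}$ and $\{0\}\times[0,v']$ is the box $[0,v]\times[0,v']$. Finish with the guard $(x-y=0)$ and $y\leftarrow0$. ∎

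**Networks.** A *network* is a finite set of cells. Each cell $r$ has a positive integer $p_r$, its *initial value*, and two expressions $a_r$ and $b_r$, its *inputs*. We view a network as the program in which $r$ has the following incoming edges:

1. two edges from the entry, labeled $x\leftarrow0;\,y\leftarrow0$ and $x\leftarrow2p_r;\,y\leftarrow p_r$;
2. an edge from the fragment of $Y_r$, labeled $y\leftarrow x;\,x\leftarrow x+1$;
3. an edge from the fragment of $\min(X_r,\max(a_r,D_r))$, labeled $y\leftarrow x$;
4. an empty edge from the fragment of $\min(X_r,b_r)$.

At step $0$, only the edges from the entry contribute. The join of the points $(0,0)$ and $(2p_r,p_r)$ is $\langle p_r\rangle$, so $\mathbf Z^1_r=\langle p_r\rangle$.

**Theorem 3.** *Let a cell with inputs $a,b$ hold $\langle p\rangle$ at time $t\ge1$. As long as all cells hold triples, it behaves as follows.*

1. *(Waiting.) If $a,b\le p$ at time $t$, it holds $\langle p\rangle$ at time $t+1$.*
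2. *(Doubling.) If $a,b>p$ at time $t$, it holds $(2p,2p,2p)$ at time $t+1$. Whatever its inputs are then, it holds $\langle2p\rangle$ at time $t+2$.*
3. *(Tripling.) Suppose $b\le p<a$ at time $t$, $b\le p$ at time $t+1$, and $a\le2p$ and $b>p$ at time $t+2$. Then at times $t+1,\dots,t+5$ it holds*
$$
(2p,2p,p),\quad(3p,2p,p),\quad(3p,2p,3p),\quad(3p,3p,3p),\quad\langle3p\rangle .
$$

*Proof.* Let the cell hold $(X,Y,D)$. All incoming zones satisfy $0\le y\le x$, so no zero entry is dropped. The edges from the entry drop nothing, because the iteration is increasing.

Put $u=\min(X,\max(a,D))$ and $v=\min(X,b)$. The other three edges bring zones whose tight upper bounds on $(x,\ y,\ x-y)$ are
$$
(Y+1,\,Y,\,1),\qquad(u,\,u,\,0),\qquad(v,\,0,\,v).
$$
Consequently:

- $X$ is dropped if and only if $Y=X$;
- $Y$ is dropped if and only if $Y<X$ and $Y<\max(a,D)$;
- $D$ is dropped if and only if $D<X$ and $D<b$.

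In case 1, nothing is dropped. In case 2, $Y$ and $D$ are dropped together, and then $X$ alone. In case 3, one entry is dropped at each step, in the order $Y,X,D,Y,X$. Rules (C1) and (C2) give the stated triples. ∎

Thus a cell doubles when its inputs pass its value together, and it triples when $b$ comes two steps late.

## 4 Simulation of Counter Machines

**Machines.** A *counter machine* has two integer counters $c_1,c_2$ and a finite set $Q$ of at least two states. A state in $\mathrm{Inc}_j$ or $\mathrm{Dec}_j$ increments or decrements $c_j$ and has one successor. A state in $\mathrm{Test}_j$ has one successor for $c_j=0$ and one for $c_j\ne0$. The remaining states are *skips*, which have one successor, and the state $\mathit{halt}$, which is its own successor. Only increments and decrements change the counters. By inserting states, we assume that every increment and decrement is followed by a skip.

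The network will execute one instruction every five steps, during which its overall scale doubles. A counter is the exponent of $3$ in the ratio of two values, so doubling does not affect it.

**Cells.** The network has $5|Q|+14$ cells:

- *gates* $G^i_q$, for $q\in Q$, in five *layers* $i=0,\dots,4$;
- *counter cells* $A_j,B_j$ and $A_j^\varepsilon,B_j^\varepsilon$, for $j\in\{1,2\}$ and $\varepsilon\in\{0,1\}$, the latter being called *probes*;
- two *pacemakers* $P$ and $R$.

In an expression, the name of a cell stands for its value. For $S\subseteq Q$, let $\sigma(S)$ be the maximum of $\min_{q\in Q}G^0_q$ and of the $G^0_q$ with $q\in S$. Put
$$
\tau^\varepsilon_j=\min\bigl(\sigma(\mathrm{Test}_j),\,B_j+\varepsilon\bigr),\qquad
\rho^\varepsilon_j=\min\bigl(\sigma(\mathrm{Test}_j),\,A_j+\varepsilon\bigr).
$$

For $s\in Q$, let $M_s$ be the maximum of the following terms:

- $\min_{q\in Q}G^1_q$;
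- $G^1_q$, for each state $q$ that is not a test and has successor $s$;
- $\min\bigl(G^1_q,\ \min(A^1_j,B^1_j)\bigr)$, for each $q\in\mathrm{Test}_j$ whose successor for $c_j=0$ is $s$;
- $\min\bigl(G^1_q,\ \max(A^0_j,B^0_j)\bigr)$, for each $q\in\mathrm{Test}_j$ whose successor for $c_j\ne0$ is $s$.

The inputs are given in Table 1.

| Cell | Input $a$ | Input $b$ |
|---|---|---|
| $G^i_q$, $i\ne2$ | $G^{(i-1)\bmod5}_q$ | same as $a$ |
| $G^2_s$ | $\min(P,M_s)+1$ | same as $a$ |
| $A_j$ | $\sigma(\mathrm{Inc}_j)$ | $\sigma(\emptyset)$ |
| $B_j$ | $\sigma(\mathrm{Dec}_j)$ | $\sigma(\emptyset)$ |
| $A^\varepsilon_j$ | $\max(\sigma(\mathrm{Inc}_j),\tau^\varepsilon_j)$ | $\max(\sigma(\emptyset),\tau^\varepsilon_j)$ |
| $B^\varepsilon_j$ | $\max(\sigma(\mathrm{Dec}_j),\rho^\varepsilon_j)$ | $\max(\sigma(\emptyset),\rho^\varepsilon_j)$ |
| $P$ | $\min(\sigma(Q),R)$ | $\min(\sigma(Q\setminus\{\mathit{halt}\}),R)$ |
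| $R$ | $\min(\sigma(Q),P)$ | same as $a$ |

*Table 1. The network of a counter machine.*

**Rounds.** A *round* lasts five steps, and we number its times from $0$ to $5$. It has a *level* $L\ge2$, which is a power of two. It simulates the move from a configuration $(q,c_1,c_2)$ to the next one, $(q',c'_1,c'_2)$.

Table 2 gives the intended values of the gates. An entry $v$ means that all gates of the layer have value $v$. An entry $v[q]$ means that gate $q$ has value $2v$ and the others have value $v$.

| Time | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Layer 0 | $L[q]$ | $L[q]$ | $2L$ | $2L$ | $2L$ | $2L[q']$ |
| Layer 1 | $L$ | $L[q]$ | $L[q]$ | $2L$ | $2L$ | $2L$ |
| Layer 2 | $2L$ | $2L$ | $2L[q']$ | $2L[q']$ | $4L$ | $4L$ |
| Layer 3 | $2L$ | $2L$ | $2L$ | $2L[q']$ | $2L[q']$ | $4L$ |
| Layer 4 | $L[q]$ | $2L$ | $2L$ | $2L$ | $2L[q']$ | $2L[q']$ |

*Table 2. Values of the gates during a round.*

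The invariant at the start of a round has three parts.

- **(I1)** The gates have the values of column 0. They are at rest, except that gates of layers 0 and 3 may be in the middle of a doubling.
- **(I2)** The cells $A_j,A^0_j,A^1_j$ hold $\langle\alpha_j\rangle$ and the cells $B_j,B^0_j,B^1_j$ hold $\langle\beta_j\rangle$, where $\alpha_j/\beta_j=3^{c_j}2^{k_j}$ for some $k_j\in\mathbb Z$. The integers $\alpha_j,\beta_j$ lie in $[L,3L)$, and in $[L,2L)$ unless $q$ is a skip.
- **(I3)** $P$ holds $\langle L\rangle$ and $R$ holds $\langle3L/2\rangle$.

**Theorem 4.** *Assume (I1)–(I3) at time $0$. Then, at time $5$:*

1. *(I1) and (I2) hold for the level $2L$ and the configuration $(q',c'_1,c'_2)$;*
2. *if $q\ne\mathit{halt}$, (I3) holds for the level $2L$;*
3. *if $q=\mathit{halt}$, both $P$ and $R$ hold $\langle3L\rangle$.*

*Proof.* We verify Table 2 and the trajectories described below together, by induction on time. Each cell will follow one of the cases of Theorem 3, so all cells keep holding triples.

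*Signals.* By the first row of Table 2, at times $0$ and $1$ we have $\sigma(S)=2L$ if $q\in S$, and $\sigma(S)=L$ otherwise. At times $2$, $3$ and $4$, we have $\sigma(S)=2L$ for every $S$. In particular, no input of a pacemaker or counter cell exceeds $2L$ at times $0,\dots,4$.

*Pacemakers.* If $q\ne\mathit{halt}$, both inputs of $P$ equal $3L/2$ at time $0$. So $P$ doubles at step $0$ and then waits at $\langle2L\rangle$. If $q=\mathit{halt}$, then $P$ has $a=3L/2$ and $b=L$ at time $0$, and it begins to triple. In both cases, its value at time $1$ is $2L$.

The inputs of $R$ are therefore $L$ at time $0$ and $2L$ at time $1$. So $R$ doubles at step $1$ and then waits at $\langle3L\rangle$.

When $q=\mathit{halt}$, the cell $P$ has $b=L$ at time $1$ and $a=b=2L$ at time $2$. It thus completes its tripling and holds $\langle3L\rangle$ at time $5$. This proves items 2 and 3. It also shows that $P\ge2L$ from time $1$ on.

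*Counters.* Suppose $q\in\mathrm{Inc}_j$, so that $L\le\alpha_j<2L$. At times $0$ and $1$ we have $\tau^\varepsilon_j\le L$, so the cells $A_j,A^0_j,A^1_j$ have $a=2L$ and $b=L$. At time $2$ they have $a=b=2L$. All three triple, and they end at rest with a value in $[3L,6L)$. This is allowed by (I2) at level $2L$, because $q'$ is a skip. The case $q\in\mathrm{Dec}_j$ is the same with $B_j,B^0_j,B^1_j$.

Every other counter cell has $a=b$ at times $0,\dots,4$, and this input is $2L$ from time $2$ on. If its value is at least $2L$, it waits. Otherwise it doubles exactly once, at step $2$ at the latest. Either way, it ends at rest with a value in $[2L,4L)$ that depends only on its old value. This proves (I2).

*Tests.* Suppose $q\in\mathrm{Test}_j$. Then $\alpha_j,\beta_j\in[L,2L)$, and their ratio lies strictly between $1/2$ and $2$. By (I2), $c_j=0$ if and only if $\alpha_j=\beta_j$.

The cells $A_j$ and $B_j$ have input $L$ at times $0$ and $1$, so they wait. At both times, the input of $A^\varepsilon_j$ is therefore $\beta_j+\varepsilon$. This probe doubles at step $0$ if $\beta_j+\varepsilon>\alpha_j$, and at step $2$ otherwise. The probes $B^\varepsilon_j$ behave symmetrically. Hence, at times $1$ and $2$,
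$$
\min(A^1_j,B^1_j)\ge2L\iff c_j=0,\qquad
\max(A^0_j,B^0_j)\ge2L\iff c_j\ne0. \tag{1}
$$

*Gates.* A gate has $a=b$, so a gate at rest doubles exactly when its input exceeds its value. In Table 2, no layer changes at two consecutive steps, and layers 0 and 3 do not change at step $0$. Thus every gate is at rest when the table requires it to double.

For $i\ne2$, row $i$ at time $t+1$ equals row $(i-1)\bmod5$ at time $t$. Moreover, each value in row $i$ either stays the same or doubles at each step. These rows are therefore correct.

It remains to check layer 2.

- At time $0$, $M_s\le L$ for all $s$. All inputs are at most $L+1\le2L$, and nothing doubles.
- At times $1$ and $2$, layer 1 is $L[q]$. By the definition of $M_s$ and by (1), $M_{q'}=2L$, while $M_s\le2L-1$ for $s\ne q'$. Since $P\ge2L$, the input of $G^2_{q'}$ is $2L+1$ and the other inputs are at most $2L$. So $G^2_{q'}$ doubles at step $1$, and the others wait.
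- At times $3$ and $4$, $M_s=2L$ for all $s$, and all inputs are $2L+1$. The remaining gates double at step $3$. No gate of value $4L$ doubles.

Finally, column 5 is column 0 with $2L$ and $q'$ in place of $L$ and $q$. Only layers 0 and 3 change at step $4$. This proves (I1). ∎

## 5 Undecidability Results

We use Minsky's theorem [7, Chap. 14]: there is a two-counter machine $\mathcal M$ for which the set of $N\in\mathbb N$ such that $\mathcal M$ halts from the counters $(N,0)$ is $\Sigma^0_1$-complete. We fix such a machine, put in the form of Section 4.

**Two Variables.** Given $N$, let $L_0$ be the power of two with $L_0\le2\cdot3^N<2L_0$. Let $\mathcal N_N$ be the network of $\mathcal M$ with the initial values prescribed by (I1)–(I3) for the level $L_0$, the initial state of $\mathcal M$, and
$$
\alpha_1=2\cdot3^N,\qquad\beta_1=\alpha_2=\beta_2=L_0.
$$
Its first round starts with the iterate $\mathbf Z^1$ and represents the counters $(N,0)$.

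**Theorem 5.**

1. *If $\mathcal M$ does not halt from $(N,0)$, the upper bound on $x$ at $P$ in the closed iteration of $\mathcal N_N$ is finite at every time $k\ge1$ and tends to $+\infty$.*
2. *If $\mathcal M$ first reaches $\mathit{halt}$ after $h$ instructions, the iteration converges, and the final upper bound on $x$ at $P$ is $6\cdot2^hL_0$.*

*Proof.* In the first case, Theorem 4 shows that $P$ holds $\langle2^kL_0\rangle$ after $k$ rounds, for every $k$.

In the second case, the round of level $2^hL_0$ has state $\mathit{halt}$. After it, (I1) and (I2) hold for the level $L=2^{h+1}L_0$ and the state $\mathit{halt}$, and both pacemakers hold $\langle3L/2\rangle$. The inputs of each pacemaker are at most the value of the other, so both wait forever. The bound on $x$ at $P$ stays equal to $3L$.

The inputs of layer 2 are now at most $3L/2+1\le2L$, so this layer stays at $2L$, and so does layer 3. Layers 4, 0 and 1 follow Table 2 until they reach $2L$, and then stay there. Each counter cell has $a=b\le2L$ from now on, so it doubles at most once more. The iteration is then stationary. ∎

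**One Loop.** We now fold the network into one loop. Besides $x$ and $y$, the new program $\mathcal L_N$ has variables $o_r,x_r,y_r$ for each cell $r$. This makes $n_0=15|Q|+44$ variables, independently of $N$. Its only widening point is a loop head $\ell$. Define two statement sequences:

- $\mathit{load}_r$ is the guard $(o_r=0)$, then $x\leftarrow x_r;\,y\leftarrow y_r$, then the assignment of $0$ to $o_s,x_s,y_s$ for every cell $s$;
- $\mathit{store}_r$ is $x_r\leftarrow x;\,y_r\leftarrow y$.

Remove from $\mathcal N_N$ the edges leaving the entry. Each edge that left a cell $r$ now leaves $\ell$ and begins with $\mathit{load}_r$. Each edge that entered $r$ now enters $\ell$ and ends with $\mathit{store}_r$. Finally, add one edge from the entry to $\ell$, whose guards state that $(x_r-o_r,\ y_r-o_r)\in\langle p_r\rangle$ for every $r$.

For a family $\mathbf Z$ of triples, let
$$
\Pi(\mathbf Z)=\{\,(x_r-o_r,\ y_r-o_r)\in\mathbf Z_r\text{ for every }r\,\},
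$$
with $x$ and $y$ unconstrained.

**Theorem 6.** *If $(\mathbf Z^k)$ is the closed iteration of $\mathcal N_N$, then the $k$-th closed iterate of $\mathcal L_N$ is $\Pi(\mathbf Z^k)$ for every $k\ge1$.*

*Proof.* The case $k=1$ is immediate. The closed DBM of $\Pi(\mathbf Z^k)$ has one diagonal block $\mathbf Z^k_r$ for each cell, with $o_r$ in the role of the constant $0$. All other off-diagonal entries are $+\infty$.

The sequence $\mathit{load}_r$ maps $\Pi(\mathbf Z^k)$ to $\mathbf Z^k_r\times\{0\}$, where the first factor is in the variables $x,y$. Joins, and statements on $x,y$, commute with taking the product with $\{0\}$.

Consider an edge from a fragment that brings a zone $\mathbf U$ to the cell $r$ in $\mathcal N_N$. In $\mathcal L_N$, it brings to $\ell$ a closed DBM whose block $r$ is $\mathbf U$ and whose other blocks are zero matrices. These zero blocks drop nothing, since triples have non-negative entries. The edge from the entry drops nothing either.

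So the widening drops in each block exactly the entries it drops in $\mathcal N_N$. The off-diagonal entries outside the blocks are already $+\infty$ and remain so. The closure then acts on each block separately. ∎

We can now answer our question.

**Theorem 7.** *Let $\mathcal C$ be either the class of programs with two variables, or the class of programs with one widening point and $n_0$ variables. For the closed iteration of Section 2, the following hold on $\mathcal C$.*

1. *Convergence is $\Sigma^0_1$-complete.*
2. *It is undecidable whether a given entry of the limit is finite.*
3. *No algorithm terminates on all programs of $\mathcal C$ and returns the limit whenever the iteration converges.*

*In each class, one fixed control flow graph suffices, in which only the constants on the edges leaving the entry vary.*

*Proof.* The iterates are computable, and convergence means that two consecutive iterates are equal. So convergence is in $\Sigma^0_1$.

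Consider the upper bound on $x$ at $P$ in $\mathcal N_N$, or on $x_P-o_P$ at $\ell$ in $\mathcal L_N$. By Theorems 5 and 6, the iteration converges if and only if this bound has a finite limit, and this happens if and only if $\mathcal M$ halts from $(N,0)$. This proves items 1 and 2.

Suppose an algorithm as in item 3 existed. If $\mathcal M$ halts after $h$ instructions, the algorithm returns $6\cdot2^hL_0>h$ for this bound. We could then decide halting: answer no if the returned bound is not a finite number, and otherwise run $\mathcal M$ for that many instructions. ∎

Item 3 rules out an obvious repair. One cannot run the closed iteration for a number of steps computed from the program, and then give up, without interrupting some runs that would have converged.

**Octagons.** Theorem 7 also holds for the octagon domain [6], with strong closure after each widening and one more variable. Add a variable $o$ that is never assigned. Replace each $u\leftarrow c$ by $u\leftarrow o+c$ and each guard $(u=c)$ by $(u-o=c)$.

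By induction, every set computed by the analysis is then invariant under adding the same number to all variables. A non-empty set of this kind has no finite bound on $\pm u$ or $\pm(u+v)$. On the remaining entries, the octagon join, widening, strong closure and exact transfer functions coincide with those of DBMs. The octagon iteration is thus the DBM iteration, with $o$ in the role of $0$.

## 6 Extensions and Future Work

**Fewer Variables in One Loop.** The constant $n_0$ depends on the size of a universal counter machine, and we have not tried to minimize it. We do not know whether convergence is decidable with two variables and a single widening point.

**Other Update Orders.** Tripling depends on a delay of two steps between the inputs of a cell. Our two-variable proof therefore relies on the parallel update, and we make no claim about other orders with two variables. The single-loop result does not have this restriction.

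**Partial Closures.** Our cells need the closure to restore the bound on $x-y$, whereas the example in [5] restores only bounds on single variables. Our proof does not cover an iteration that restores only the latter.

## 7 Conclusion

Closing the iterates of the DBM widening was known to allow divergence. We showed that it lets the analyzer simulate any two-counter machine, using only statements with exact transfer functions. Two variables suffice when several widening points are updated in parallel, and one loop suffices with a fixed number of variables. In both settings, neither convergence nor the limit can be determined by an algorithm. A terminating analyzer, such as those based on [1, 3, 5], must therefore differ from the closed iteration on some programs where that iteration converges.
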